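# Strong convergence of unanchored parallel and proximal algorithms for completely accretive operators: an exact criterion and a parabolic counterexample

Claude

*Autonomous unpublished manuscript*

**Abstract.** Strongly convergent algorithms for accretive inclusions usually contain an anchor term. We determine when it can be omitted for completely accretive operators and complete contractions on $L^p(\mu)$, where $1<p<\infty$ and $\mu$ is $\sigma$-finite. We treat the parallel algorithm of Puangpee and Suantai without its anchor, under the usual bounds on its parameters, the proximal point algorithm with nonsummable steps, and the associated semigroup. Each converges in norm for all solvable problems of this class if and only if $\mu$ is purely atomic and, for some $\delta>0$, the atoms of measure less than $\delta$ have finite total measure. Thus convergence holds in $\ell_p$ and can fail in $L^p(0,1)$. The failure also occurs for differential operators. For every $d\ge2$ we construct a locally uniformly parabolic Finsler heat equation on $\mathbb R^d$ with a solution that tends to zero weakly, but not strongly, in $L^2$. For $d=1$, all $L^2$ solutions of equations of the same class tend to zero strongly.

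**Key Words and Phrases**: Completely accretive operator, parallel algorithm, proximal point algorithm, gradient flow, strong convergence.

**2020 Mathematics Subject Classification**: 47H06, 47H09, 47H20, 47J25, 35K59.

## 1. Introduction

Let $C$ be a closed convex subset of a Banach space $X$. Given $A:C\to X$ and an $m$-accretive operator $B$ with domain in $C$, one can approach the inclusion $0\in Ax+Bx$ by the forward-backward method
$$x_{n+1}=J^B_{\lambda_n}(x_n-\lambda_nAx_n),\qquad J^B_\lambda=(I+\lambda B)^{-1}.$$
For $A=0$ this is the proximal point algorithm
$$x_{n+1}=J^B_{\lambda_n}x_n. \tag{1.1}$$

Even in Hilbert space, such methods may converge only weakly. Genel and Lindenstrauss [10] showed this for averaged iterations, Baillon [1] for convex gradient flows, Güler [11] for (1.1), and Hundal [12] for alternating projections. Further examples are given in [3] and in recent work of Bauschke and Tung [4]. Strong convergence is known under symmetry assumptions, such as evenness of the functional [8] or oddness of the mapping [2].

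To avoid such assumptions, one adds an anchor, as in [16, 20]. Puangpee and Suantai [19] used the anchored steps
$$y_{k,n}=J^{B_k}_{\lambda_n}\big(\sigma_nu_n+(1-\sigma_n)x_n-\lambda_nA_kx_n\big)$$
in a parallel algorithm that retains the candidate farthest from $x_n$. Their aim was to find a point of
$$\Omega=\Big(\bigcap_{i=1}^MF(S_i)\Big)\cap\Big(\bigcap_{k=1}^N(A_k+B_k)^{-1}0\Big), \tag{1.2}$$
where $F(S_i)$ is the fixed point set of a nonexpansive mapping $S_i$. Their Corollary 4.5 also asserts strong convergence for a version with no anchor. By [10], that assertion is false for general nonexpansive mappings.

These Hilbert space examples leave open whether the anchor is needed for the operators that motivate the theory in $L^p$. Many of those are *completely accretive* in the sense of Bénilan and Crandall [5]. Examples include the $p$-Laplacian, the total variation operator, nonlinear graph Laplacians and the subdifferential of the $\ell_1$ penalty. The closest earlier work concerns order preserving mappings that are nonexpansive in $L^1$ and decrease the $L^\infty$ norm. Krengel and Lin [14] studied their ergodic averages, which may fail to converge strongly. Krengel, Lin and Wittmann [15] proved weak convergence of their averaged iterates.

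In this paper we settle the question for completely accretive operators. Theorem 3.6 shows that the answer depends only on the measure, and gives an exact condition. Its positive part needs no symmetry, no compactness of the operators and no error bound. We then turn to differential operators. Theorem 5.3 gives a quasilinear parabolic equation that is a convex gradient flow and whose solution converges weakly but not strongly. We know of no earlier example of this kind. The solution is a bump that travels to infinity while almost keeping its shape. Theorem 5.4 shows that, within our class of equations, two space dimensions are necessary.

## 2. Preliminaries

Throughout, $(Z,\mu)$ is a $\sigma$-finite measure space, $1<p<\infty$, and $X$ is the real space $L^p(\mu)$. Its duality mapping is $j_p(u)=|u|^{p-2}u$.

We call $\mu$ **coarse** if it is purely atomic and, for some $\delta>0$, the atoms of measure less than $\delta$ have finite total measure. Counting measure on a countable set is coarse, and Lebesgue measure is not.

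Let $\Psi$ be the set of convex functions $\psi:\mathbb R\to[0,\infty)$ with $\psi(0)=0$. Following [5], write $u\ll v$ if
$$\int\psi(u)\,d\mu\le\int\psi(v)\,d\mu\qquad\text{for all }\psi\in\Psi .$$
A mapping $S$ is a **complete contraction** if $Su-Sv\ll u-v$ for all $u,v$ in its domain. Such mappings are nonexpansive and order preserving. The class is closed under compositions and averages. By Fatou's lemma, it is also closed under pointwise limits in norm.

An $m$-accretive operator is **$m$-completely accretive** if its resolvents are complete contractions. If $S:X\to X$ is a complete contraction, then $I-S$ is $m$-completely accretive. Indeed, its resolvent at $f$ is the limit of the iteration $u\mapsto(f+\lambda Su)/(1+\lambda)$ started at $f$.

**Lemma 2.1.** ([9]) *If $B$ is $m$-accretive, then $e^{-tB}x=\lim_n(J^B_{t/n})^nx$ defines a strongly continuous semigroup of nonexpansive mappings on $\overline{D(B)}$.*

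**Lemma 2.2.** ([8, 6]) *Let $E$ be a proper, convex, lower semicontinuous functional on a Hilbert space, and suppose that $E$ has a minimizer. Then every trajectory $e^{-t\partial E}x$ converges weakly to a minimizer. So does every sequence (1.1) with $B=\partial E$, $\lambda_n>0$ and $\sum\lambda_n=\infty$.*

The next criterion comes from [5]. We include its short proof.

**Lemma 2.3.** *Let $E$ be proper, convex and lower semicontinuous on $L^2(\mu)$. Suppose that*
$$E\big(u-\theta(u-v)\big)+E\big(v+\theta(u-v)\big)\le E(u)+E(v) \tag{2.1}$$
*for all $u,v$ and every nondecreasing $1$-Lipschitz function $\theta:\mathbb R\to\mathbb R$ with $\theta(0)=0$. Then $\partial E$ is $m$-completely accretive.*

*Proof.* Let $a\in\partial E(u)$ and $b\in\partial E(v)$. The subgradient inequalities and (2.1) give $\langle a-b,\theta(u-v)\rangle\ge0$. If $\psi\in\Psi$ has a Lipschitz derivative, take $\theta$ to be a positive multiple of $\psi'$. Convexity then yields
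$$\int\psi\big(u-v+\lambda(a-b)\big)\,d\mu\ge\int\psi(u-v)\,d\mu\qquad(\lambda>0).$$
Every $\psi\in\Psi$ is an increasing limit of such functions, namely its Moreau envelopes. □

## 3. Main results

Let $C\subset X$ be nonempty, closed and convex. We make the following assumptions.

- **(H1)** Each $S_i:C\to C$ is a complete contraction, and each $B_k$ is $m$-completely accretive with $D(B_k)\subset C$. For some $\Lambda>0$, each $I-\Lambda A_k:C\to X$ is a complete contraction.
- **(H2)** The set $\Omega$ in (1.2) is nonempty.
- **(H3)** For some $a>0$, we have $\beta_n,\gamma_{i,n}\in[a,1-a]$ and $\lambda_n\in[a,\Lambda]$.

Removing the anchor from the algorithm of [19] leaves the following scheme, with $x_1\in C$:
$$\begin{cases}
y_{k,n}=J^{B_k}_{\lambda_n}(x_n-\lambda_nA_kx_n),\quad k=1,\dots,N,\\
\qquad k_n\ \text{maximizes}\ \|y_{k,n}-x_n\|,\\
z_{i,n}=(1-\gamma_{i,n})S_ix_n+\gamma_{i,n}y_{k_n,n},\quad i=1,\dots,M,\\
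\qquad i_n\ \text{maximizes}\ \|z_{i,n}-x_n\|,\\
x_{n+1}=\beta_nx_n+(1-\beta_n)z_{i_n,n}.
\end{cases}\tag{3.1}$$
For $0<\lambda\le\Lambda$, the mapping $J^{B_k}_\lambda(I-\lambda A_k)$ is a complete contraction with fixed point set $(A_k+B_k)^{-1}0$. Hence
$$x_{n+1}-z\ll x_n-z\qquad(z\in\Omega). \tag{3.2}$$

The first two lemmas prepare the convergence part of our theorem. The first uses only nonexpansiveness of the mappings in (H1) and of the resolvents.

**Lemma 3.1.** *For arbitrary choices of $k_n$ and $i_n$, we have $\|x_{n+1}-x_n\|\to0$. If the indices are chosen as in (3.1) and $x_n\to x$, then $x\in\Omega$.*

*Proof.* Fix $z\in\Omega$. The three vectors $x_n-z$, $S_{i_n}x_n-z$ and $y_{k_n,n}-z$ have norm at most $\|x_n-z\|$. The vector $x_{n+1}-z$ is a convex combination of them with coefficients at least $a^2$. Since $\|x_n-z\|$ converges, uniform convexity shows that their mutual distances tend to zero. This proves the first assertion.

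For the indices in (3.1), it follows that $y_{k,n}-x_n\to0$ and $z_{i,n}-x_n\to0$ for all $k,i$. Thus $S_ix_n-x_n\to0$, and $S_ix=x$. Moreover,
$$\lambda_n^{-1}(x_n-y_{k,n})-A_kx_n\in B_ky_{k,n}.$$
Since $A_k$ is Lipschitz and $B_k$ has a closed graph, $-A_kx\in B_kx$. □

**Lemma 3.2.** *Let $\mu$ be coarse, and let $(u_t)\subset X$ be indexed by $\mathbb N$ or $[0,\infty)$. Assume that:*

1. *$\lim_{t\to\infty}\int(|u_t|-r)_+\,d\mu$ exists and is finite for every $r>0$;*
2. *$\sup_t\int_{\{|u_t|\le r\}\cup\{|u_t|\ge1/r\}}|u_t|^p\,d\mu\to0$ as $r\downarrow0$;*
3. *$\|u_{t+1}-u_t\|\to0$ in the discrete case, and $t\mapsto u_t$ is continuous in the continuous case.*

*Then $u_t$ converges in norm. Conditions (1) and (2) hold if $u_t\ll u_s$ whenever $t\ge s$.*

*Proof.* Put $D_t(r)=\int(|u_t|-r)_+\,d\mu$ and $D=\lim_tD_t$. The function $D$ is convex, so it is differentiable on a dense subset of $(0,\infty)$. Fix a point $r$ of differentiability and a number $\delta>0$. Choose $h\in(0,r)$ with
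$$D(r-h)-2D(r)+D(r+h)<\delta h/2 .$$
We have the identity
$$D_t(r-h)-2D_t(r)+D_t(r+h)=\int\big(h-\big||u_t|-r\big|\big)_+\,d\mu .$$
Hence, for large $t$, there is no atom of measure at least $\delta$ on which $|u_t|\in[r-h/2,r+h/2]$.

On these atoms, $|u_{t+1}-u_t|\le\delta^{-1/p}\|u_{t+1}-u_t\|$. So by (3), in both the discrete and the continuous case, their values eventually cannot cross this interval. We conclude:

$(*)$ The finite set of atoms of measure at least $\delta$ on which $|u_t|>r$ is eventually independent of $t$.

On a fixed atom, $|u_t|$ is eventually bounded, by (1). By $(*)$, it eventually stays on one side of each $r$ in a dense set, so it converges. If the limit is positive, (3) shows that the sign of $u_t$ is eventually constant. Thus $u_t$ converges pointwise.

Now use $(*)$ with the $\delta$ from the definition of coarseness. We obtain a set $Z_r$ of finite measure such that $|u_t|\le r$ outside $Z_r$ for all large $t$. By (2) and Vitali's theorem, $u_t$ converges in $L^p(Z_r)$. By (2) again, its norm outside $Z_r$ is eventually as small as we wish if $r$ is small. Hence $(u_t)$ is Cauchy.

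Finally, suppose that $(u_t)$ decreases for $\ll$, and let $u$ be its first term. Then (1) follows by monotonicity. Let $\psi_r(s)=|s|^p$ for $|s|\le r$, continued by its tangent lines. Then
$$\int_{\{|u_t|\le r\}}|u_t|^p\le\int\psi_r(u),\qquad \int_{\{|u_t|\ge1/r\}}|u_t|^p\le2^p\int\Big(|u|-\frac1{2r}\Big)_+^p .$$
Since $\psi_r(s)\le\min\{|s|^p,pr^{p-1}|s|\}$ and $p>1$, both bounds tend to zero by dominated convergence. □

We turn to the counterexamples. As in [12, 4], the iterates will follow a prescribed curve at a decreasing speed. Let $w$ be the probability density on $\mathbb R$ proportional to $e^{-s^4}$, and put
$$v(c)=\int(s-c)_+\,w(s)\,ds,\qquad m(c)=\int(s-c)_+^2\,w(s)\,ds .$$
Both functions are positive and decreasing, and $v$ is Lipschitz.

For $c\ge1$, we have $w(c+\tau)\le w(c)e^{-4c^3\tau}$ when $\tau\ge0$, and $w(c+\tau)\ge e^{-15}w(c)$ when $0\le\tau\le c^{-3}$. Therefore
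$$m(c)\le \frac{w(c)}{32c^{9}},\qquad \frac{e^{-15}w(c)}{2c^{6}}\le v(c)\le\frac{w(c)}{16c^{6}} .$$
In particular, for an absolute constant $K_0$,
$$v(c)\le1,\qquad \frac{m(c)}{v(c)}+v(c)\le K_0c^{-3}\qquad(c\ge1). \tag{3.3}$$

**Lemma 3.3.** *Let $B$ be $m$-accretive on $X$, and let $\Gamma:\mathbb R\to X$ be a $C^2$ curve with bounded second derivative. Suppose that, for some $K$ and all large $c$, there is $q(c)\in B\Gamma(c)$ with*
$$\|q(c)+v(c)\Gamma'(c)\|\le Km(c). \tag{3.4}$$
*Given $\varepsilon>0$, take $c_1$ sufficiently large and put $x_1=\Gamma(c_1)$. Then the following hold for every sequence $(\lambda_n)\subset(0,1]$ with $\sum\lambda_n=\infty$.*

1. *The sequence (1.1) satisfies $\|x_n-\Gamma(c_n)\|\le\varepsilon$ for some $c_n\uparrow\infty$.*
2. *If $B=I-S$ with $S:X\to X$ nonexpansive, the same is true for $x_{n+1}=(1-\lambda_n)x_n+\lambda_nSx_n$.*
3. *We have $\|e^{-tB}x_1-\Gamma(c(t))\|\le\varepsilon$, where $c'=v(c)$ and $c(0)=c_1$. Moreover, $c(t)\to\infty$.*

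*Proof.* For (1), define $c_{n+1}$ by $c_{n+1}-c_n=\lambda_nv(c_{n+1})$, and call this increment $d_n$. Since $v>0$ and $\sum\lambda_n=\infty$, we have $c_n\to\infty$. Observe that
$$\Gamma(c_{n+1})=J^B_{\lambda_n}\big(\Gamma(c_{n+1})+\lambda_nq(c_{n+1})\big).$$
Put $e_n=\|x_n-\Gamma(c_n)\|$. Nonexpansiveness, Taylor's formula, (3.4) and (3.3) give
$$\begin{aligned}
e_{n+1}-e_n&\le\|\Gamma(c_{n+1})+\lambda_nq(c_{n+1})-\Gamma(c_n)\|\\
&\le K\lambda_nm(c_{n+1})+d_n^2\sup\|\Gamma''\|\le K_1d_nc_n^{-3}.
\end{aligned}$$
Here $K_1$ depends neither on $c_1$ nor on $(\lambda_n)$. As $c_{n+1}\le2c_n$, summation yields
$$e_n\le8K_1\int_{c_1}^\infty c^{-3}\,dc=4K_1c_1^{-2}.$$

For (2), take $d_n=\lambda_nv(c_n)$. The mapping $I-\lambda_nB$ is nonexpansive, so
$$e_{n+1}-e_n\le\|\Gamma(c_n)-\lambda_nq(c_n)-\Gamma(c_{n+1})\|\le K_1d_nc_n^{-3},$$
and we conclude as before.

For (3), apply (1) with constant steps $t/n$ and let $n\to\infty$. The implicit Euler scheme for $c'=v(c)$ converges, and Lemma 2.1 applies. Finally, $c(t)\to\infty$ because $v$ is continuous and positive. □

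We obtain (3.4) from reflections. The constraints below are those of polarization [7], and the curve $h$ is, up to scaling, the Gaussian kernel curve used in [4].

Fix a smooth function $g:[0,\infty)\to[0,\infty)$ with $g'<0$ on $[0,1)$ and $g=0$ on $[1,\infty)$.

**Lemma 3.4.** *Let $\nu$ be Lebesgue measure on $\mathbb R$, or a positive multiple of the standard Gaussian measure on $\mathbb R^{\mathbb N}$. There are a complete contraction $S$ of $L^p(\nu)$ with $S0=0$ and a $C^2$ curve $\Gamma$ with bounded second derivative such that $B=I-S$ satisfies (3.4). Moreover, for some $\rho>0$,*
$$\|\Gamma(c)-\Gamma(c')\|\ge\rho\quad\text{for all large }c,c'\text{ with }|c-c'|\ge2. \tag{3.5}$$

*Proof.* In each case we define measure preserving involutions $R_t$ and sets $H_t$ such that $R_t$ exchanges $H_t$ with its complement, up to null sets.

On the line, put
$$\Gamma(c)(x)=g\big((x-c)^2\big),\qquad R_tx=2t-x,\qquad H_t=(t,\infty).$$
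Then $\Gamma(c)\circ R_t=\Gamma(2t-c)$.

In the Gaussian case, write $G(f)(\omega)=\sum_kf_k\omega_k$ for $f\in\ell_2$. The norm of $G(f)$ in $L^p(\nu)$ is a constant multiple of $\|f\|_2$. Let
$$h(t)=e^{-t^2/2}\big(t^k/\sqrt{k!}\big)_{k\ge0}.$$
Then $\langle h(s),h(t)\rangle=e^{-(s-t)^2/2}$, $\|h'\|_2=1$ and $\|h''\|_2=\sqrt3$. Put
$$\Gamma(c)=G(h(c)),\qquad R_t\omega=\omega-2G(h'(t))(\omega)\,h'(t),\qquad H_t=\{\Gamma'(t)>0\}.$$
The mapping $R_t$ is induced by an orthogonal reflection of $\ell_2$, and
$$\Gamma(c)\circ R_t-\Gamma(c)=2(t-c)e^{-(t-c)^2/2}\,\Gamma'(t).$$

In both cases (3.5) holds. On $H_t$, the function $\Gamma(c)\circ R_t-\Gamma(c)$ is nonnegative for $t\ge c$ and nonpositive for $t\le c$. Also, for some $K$,
$$\big\|\tfrac12\big(\Gamma(c)\circ R_t-\Gamma(c)\big)-(t-c)\Gamma'(c)\big\|\le K(t-c)^2. \tag{3.6}$$

Define $P_tu$ on each pair $\{z,R_tz\}$, with $z\in H_t$, as follows. If $u(z)\ge u(R_tz)$, keep both values. Otherwise, replace both by their mean.

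This rule is a continuous piecewise linear mapping of $\mathbb R^2$ whose pieces are doubly stochastic. Integration along a segment shows that the difference of two images is a doubly stochastic matrix applied to the difference of the arguments. By Jensen's inequality, $P_t$ is a complete contraction.

The mapping $t\mapsto u\circ R_t$ is continuous in $L^p(\nu)$, and $t\mapsto1_{H_t}$ is continuous in measure. Hence $t\mapsto P_tu$ is continuous, and
$$Su=\int P_tu\;w(t)\,dt$$
defines a complete contraction with $S0=0$.

The sign conditions give $P_t\Gamma(c)=\Gamma(c)$ for $t\le c$, and $P_t\Gamma(c)=\frac12(\Gamma(c)+\Gamma(c)\circ R_t)$ for $t>c$. Integrating (3.6) against $w$ over $t>c$ proves (3.4). □

**Lemma 3.5.** *The conclusion of Lemma 3.4 holds in $L^p(\mu)$ whenever $\mu$ is not coarse.*

*Proof.* We choose one of the measures $\nu$ from Lemma 3.4, with its $S$ and $\Gamma$. We then construct linear mappings $\iota:L^p(\nu)\to L^p(\mu)$ and $\pi:L^p(\mu)\to L^p(\nu)$. Neither will increase any integral $\int\psi(u)$ with $\psi\in\Psi$, and they will satisfy
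$$\|\pi\iota\Gamma(c)-\Gamma(c)\|\le K_2m(c)\qquad(c\ge2). \tag{3.7}$$

*Case 1: $\mu$ is not purely atomic.* Choose an atomless set $Z_0$ of finite positive measure. It carries a sequence of independent standard Gaussian variables for the normalized measure. Thus there is a measure preserving mapping $\zeta:Z_0\to(\mathbb R^{\mathbb N},\nu)$, where $\nu$ is $\mu(Z_0)$ times Gaussian measure. Let $\iota f$ equal $f\circ\zeta$ on $Z_0$ and zero elsewhere. Let $\pi$ be restriction to $Z_0$ followed by conditional expectation given $\zeta$. Then $\pi\iota=I$.

*Case 2: $\mu$ is purely atomic.* For every $\delta>0$, the atoms of measure less than $\delta$ have infinite total measure. We select distinct atoms in stages. At stage $k\ge1$, add atoms of measure less than $\min\{1,m(k+2)\}$ until the total selected measure is at least $k$.

Lay intervals of the corresponding lengths consecutively along $[0,\infty)$, and let $\nu$ be Lebesgue measure on $\mathbb R$. Let $\pi u$ be the step function given by the values of $u$ on the selected atoms, extended by zero to $(-\infty,0)$. Let $\iota f$ assign to each selected atom the mean of $f$ over its interval, and vanish on the other atoms.

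The intervals of stage $k$ lie in $[k-1,k+1]$. So every interval meeting the support $[c-1,c+1]$ of $\Gamma(c)$ has length at most $\min\{1,m(c)\}$. The functions $\Gamma(c)$ are uniformly Lipschitz, and (3.7) follows.

In both cases, put $\widetilde S=\iota S\pi$ and $\widetilde\Gamma=\iota\Gamma$. Then $\widetilde S$ is a complete contraction fixing $0$, and
$$(I-\widetilde S)\widetilde\Gamma(c)=\iota(I-S)\Gamma(c)+\iota\big(S\Gamma(c)-S\pi\iota\Gamma(c)\big).$$
Together with (3.7), this gives (3.4). Since $\|\pi\|\le1$ and $m(c)\to0$, (3.7) also gives (3.5), with $\rho/2$ in place of $\rho$. □

We can now state the criterion.

**Theorem 3.6.** *Let $\mu$ be $\sigma$-finite, $1<p<\infty$ and $X=L^p(\mu)$. The following are equivalent.*

- *(a) The measure $\mu$ is coarse.*
- *(b) For all data satisfying (H1)–(H3), every sequence (3.1) converges strongly to a point of $\Omega$.*
- *(c) For every $m$-completely accretive $B$ with a zero, every sequence (1.1) with $\lambda_n>0$ and $\sum\lambda_n=\infty$ converges strongly to a zero of $B$.*
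- *(d) For every such $B$, all trajectories $e^{-tB}x$, $x\in\overline{D(B)}$, converge strongly.*

*If $\mu$ is not coarse, there are a complete contraction $S:X\to X$ with $S0=0$ and a point $x_1$ that serve as a counterexample for all three methods. Precisely, the trajectory of $B=I-S$ from $x_1$ does not converge in norm. For every $(\lambda_n)\subset(0,1]$ with $\sum\lambda_n=\infty$, neither does (1.1), nor does the iteration $x_{n+1}=(1-\lambda_n)x_n+\lambda_nSx_n$.*

*Proof.* Assume (a). By (3.2), Lemma 3.1 and Lemma 3.2, the sequence (3.1) converges, and its limit lies in $\Omega$. This proves (b).

Let $B$ be $m$-completely accretive with a zero $z$. Each $e^{-tB}$ is a complete contraction fixing $z$. So Lemma 3.2 applies to $e^{-tB}x-z$ and proves (d).

For (c), accretivity gives
$$\|x_{n+1}-z\|\le\big\|\tfrac12(x_n+x_{n+1})-z\big\|\le\|x_n-z\|.$$
By uniform convexity, $x_{n+1}-x_n\to0$. Since $x_{n+1}-z\ll x_n-z$, Lemma 3.2 shows that $x_n$ converges to some $x$. Put $y=J_1^Bx$ and $b=x-y\in By$. Accretivity and convexity of $\|\cdot\|^p$ yield
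$$\lambda_n\langle b,j_p(x_{n+1}-y)\rangle\le\langle x_n-x_{n+1},j_p(x_{n+1}-y)\rangle\le\frac{\|x_n-y\|^p-\|x_{n+1}-y\|^p}{p}.$$
The pairing on the left tends to $\|b\|^p$, and the right side telescopes. As $\sum\lambda_n=\infty$, we get $b=0$. Thus $0\in Bx$.

Now suppose that (a) fails. Take $S$ and $\Gamma$ from Lemma 3.5, and apply Lemma 3.3 with $\varepsilon=\rho/4$. By (3.5), none of the three processes is Cauchy. This proves the last assertion and shows that (c) and (d) fail. Finally, take $M=N=1$, $C=X$, $S_1=S$ and $A_1=B_1=0$. Then (3.1) is the averaged iteration with coefficients $(1-\beta_n)(1-\gamma_{1,n})\ge a^2$, so (b) fails too. □

## 4. Deduced results

We first identify when Corollary 4.5 of [19] is valid for complete contractions.

**Corollary 4.1.** *Consider (3.1) with $y_{k_n,n}$ replaced by $x_n$ and with $\beta_n,\gamma_{i,n}\in[a,1-a]$. It converges strongly to a common fixed point, for every closed convex $C\subset L^p(\mu)$ and every finite family of complete contractions of $C$ having one, if and only if $\mu$ is coarse.*

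*Proof.* The arguments for (a)$\Leftrightarrow$(b) apply with this replacement. □

The farthest rule is used only to identify the limit. Norm convergence itself holds for any order of the mappings.

**Corollary 4.2.** *Let $\mu$ be coarse, and let $T_1,T_2,\dots$ be complete contractions of a closed convex set $C\subset L^p(\mu)$ into itself with a common fixed point. If $\alpha_n\in[a,1-a]$ for some $a>0$, then every sequence $x_{n+1}=(1-\alpha_n)x_n+\alpha_nT_nx_n$ in $C$ converges strongly.*

*Proof.* For a common fixed point $z$, we have $x_{n+1}-z\ll x_n-z$. Uniform convexity gives $x_{n+1}-x_n\to0$, and Lemma 3.2 applies. □

For comparison, products of three orthogonal projections in $\ell_2$ need not converge in norm [13].

In $\ell_p$, complete contractivity can be weakened to nonexpansiveness for an arbitrarily short interval of exponents.

**Theorem 4.3.** *Let $C=X=\ell_p$ and $1\le s_0<p$. Assume (H2) and (H3), and let each $B_k$ be $m$-accretive. Suppose that each of the mappings $S_i$, $I-\Lambda A_k$ and $J^{B_k}_\lambda$ satisfies*
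$$\|Tu-Tv\|_s\le\|u-v\|_s\qquad(u,v\in\ell_p,\ s_0\le s\le p),$$
*where infinite values are allowed. Then (3.1) converges strongly to a point of $\Omega$.*

*Proof.* Fix $z\in\Omega$ and freeze the indices chosen along $(x_n)$. Then $x_n=W_nx_1$, where the mappings $W_n$ are nonexpansive.

Take $x\in z+\ell_{s_0}$ and put $u_n=W_nx-z$. For each $s\in[s_0,p]$, the sequence $\|u_n\|_s$ is nonincreasing. Hence the measures
$$\nu_n=\sum_i|u_n(i)|^{s_0}\,\delta_{|u_n(i)|}$$
have bounded mass and are supported in a fixed interval $[0,R]$. Moreover, $\int t^\sigma d\nu_n$ converges for every $\sigma\in[0,p-s_0]$.

These powers span a dense subspace of $C[0,R]$. Indeed, by analyticity in $\sigma$, a measure annihilating them annihilates all polynomials. So $(\nu_n)$ converges weakly. Testing against $(t-r)_+t^{-s_0}$ gives condition (1) of Lemma 3.2. Condition (2) follows from $|u_n|\le R$ and
$$\sum_{|u_n(i)|\le r}|u_n(i)|^p\le r^{p-s_0}\|u_1\|_{s_0}^{s_0}.$$
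Condition (3) follows from Lemma 3.1.

Thus $W_nx$ converges for all $x$ in a dense set, and hence for all $x\in\ell_p$. Lemma 3.1 identifies the limit of $W_nx_1$. □

## 5. Applications

### 5.1. Convex minimization on countable graphs

Let $V$ be countable, for instance the pixel lattice $\mathbb Z^2$. Given convex lower semicontinuous functions $f_{ij},f_i:\mathbb R\to[0,\infty]$, put
$$E(u)=\sum_{i,j\in V}f_{ij}(u_i-u_j)+\sum_{i\in V}f_i(u_i),\qquad u\in\ell_2(V).$$
This covers anisotropic total variation, one-sided penalties, $\ell_1$ fidelity terms and box constraints.

**Theorem 5.1.** *Suppose that $E$ is proper and has a minimizer. Then its gradient flow trajectories converge strongly to minimizers. So do its proximal sequences with $\lambda_n>0$ and $\sum\lambda_n=\infty$.*

*Proof.* In each term of $E$, the substitution in (2.1) moves the two arguments toward each other by the same fraction of their difference. By convexity, (2.1) holds. Apply Lemma 2.3, Theorem 3.6 and Lemma 2.2. □

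### 5.2. Quasilinear parabolic equations

Call a continuous function $\varphi:\mathbb R^d\times\mathbb R^d\to[0,\infty)$ **admissible** if:

- it is $C^\infty$ on $\{\xi\ne0\}$ and positively homogeneous of degree two in $\xi$;
- its Hessian $D^2_\xi\varphi(x,\xi)$ is positive definite and uniformly bounded above on $\{\xi\ne0\}$.

Define $E(u)=\int\varphi(x,\nabla u)\,dx$ for $u\in L^2(\mathbb R^d)\cap H^1_{\rm loc}$, and $E(u)=\infty$ for all other $u\in L^2$. This functional is convex. It is lower semicontinuous because $\varphi$ is locally uniformly elliptic. Its domain is dense, and its only minimizer is $0$. Its gradient flow is
$$\partial_tu=\operatorname{div}\nabla_\xi\varphi(x,\nabla u). \tag{5.1}$$
This is the heat flow, in the sense of Ohta and Sturm [18], of a smooth and possibly nonreversible Finsler structure with Lebesgue measure.

The chain rule and convexity give (2.1), so $\partial E$ is $m$-completely accretive. By Lemma 2.2, every trajectory tends weakly to zero. If $\varphi$ is even in $\xi$, the convergence is strong [8].

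Let $d\ge2$ and write $y=(y_1,y')$. We shall use diffusion along spheres that acts in one direction only. The vector field $b(y)=|y|^2e_1-y_1y$ satisfies
$$b\cdot y=0,\qquad b\cdot e_1=|y'|^2,\qquad |b|=|y||y'|,\qquad \operatorname{div}b=-(d-1)y_1. \tag{5.2}$$
Fix a smooth $\chi:\mathbb R^d\to[0,1]$ equal to $1$ for $|y|\le2$ and to $0$ for $|y|\ge3$. For $\eta\in(0,1]$ and $\delta\in[0,1]$, put
$$n_\eta=\frac{b}{\sqrt{|y'|^2+\eta}},\qquad \varphi_{\eta,\delta}(y,\xi)=\frac{\chi(y)}8\Big(\sqrt{(n_\eta\cdot\xi)^2+\delta|\xi|^2}-n_\eta\cdot\xi\Big)^2 .$$
Finally, let
$$g_\tau(y)=g(|y+\tau e_1|^2),\qquad L_{\eta,\delta}(\tau)=\operatorname{div}\big[\nabla_\xi\varphi_{\eta,\delta}(y,\nabla g_\tau)\big].$$
Note that $L_{\eta,\delta}(\tau)=0$ for $|\tau|\ge4$.

**Lemma 5.2.** *There is a constant $K$ such that, for every $\varepsilon>0$, one can choose $\eta,\delta\in(0,1]$ with*
$$\|L_{\eta,\delta}(\tau)+(d-1)\tau_+\partial_1g_\tau\|_2\le K\tau_+^2+\varepsilon\,1_{[-4,4]}(\tau)\qquad(\tau\in\mathbb R).$$

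*Proof.* Below, $g'$ and $g''$ are evaluated at $|y+\tau e_1|^2$. By (5.2),
$$b\cdot\nabla g_\tau=2\tau g'|y'|^2 . \tag{5.3}$$

First take $\delta=0$, and put $\vartheta=|y'|^2/(|y'|^2+\eta)$. Since $g'\le0$,
$$\nabla_\xi\varphi_{\eta,0}(y,\nabla g_\tau)=2\tau_+\chi g'\vartheta\, b .$$
Also, $b\cdot\nabla\vartheta=-2y_1\vartheta(1-\vartheta)$. Thus $L_{\eta,0}(\tau)$ differs from
$$L(\tau):=2\tau_+\operatorname{div}(\chi g'b)$$
by at most a constant times $(1-\vartheta)1_{\{|y|\le3\}}$. As $\eta\to0$, this error tends to zero in $L^2$, uniformly in $\tau$.

For $0\le\tau\le1$, we have $\chi=1$ on the support of $g_\tau$. Then (5.2) gives
$$L(\tau)=-(d-1)\tau\,\partial_1g_\tau+\tau^2\big(2(d-1)g'+4|y'|^2g''\big).$$
For $\tau\ge1$, both $L(\tau)$ and $\tau\partial_1g_\tau$ are $O(\tau)$ in $L^2$. Hence, for all $\tau$,
$$\|L(\tau)+(d-1)\tau_+\partial_1g_\tau\|_2\le K\tau_+^2 .$$

It remains to prove that, for fixed $\eta$, $L_{\eta,\delta}\to L_{\eta,0}$ in $L^2$ as $\delta\to0$, uniformly on $[-4,4]$. Put $Q(z)=(|z|-z_0)^2/8$ for $z=(z_0,z')\in\mathbb R^{1+d}$. Its gradient is Lipschitz, vanishes at $0$, and is smooth elsewhere. The vector field defining $L_{\eta,\delta}(\tau)$ is
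$$\chi\big(\partial_0Q(z)\,n_\eta+\sqrt\delta\,\nabla_{z'}Q(z)\big),\qquad z=\big(n_\eta\cdot\nabla g_\tau,\ \sqrt\delta\,\nabla g_\tau\big).$$
By (5.3), the $C^1$ norm of $z$ on $\{|y|\le3\}$ is $O(|\tau|+\sqrt\delta)$. So this field is Lipschitz, and
$$|L_{\eta,\delta}(\tau)|\le K_\eta\big(|\tau|+\sqrt\delta\big)1_{\{|y|\le3\}}. \tag{5.4}$$

Let $\delta_k\to0$ and $\tau_k\to\tau\in[-4,4]$. We claim that $L_{\eta,\delta_k}(\tau_k)-L_{\eta,0}(\tau_k)\to0$ in $L^2$. If $\tau=0$, this follows from (5.4). If $\tau\ne0$, then (5.3) shows that the limiting $z$ is nonzero almost everywhere on the support of $g_\tau$. The difference therefore tends to zero almost everywhere, and (5.4) permits dominated convergence. By compactness of $[-4,4]$, the claim gives the required uniformity. □

**Theorem 5.3.** *Let $d\ge2$ and $\Gamma(c)(x)=g(|x-ce_1|^2)$. There is an admissible $\varphi$, equal to $|\xi|^2/2$ for $|x'|\ge3$, with the following property. For every $\varepsilon>0$ there is $c_1$ such that the solution of (5.1) with $u(0)=\Gamma(c_1)$ satisfies*
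$$\|u(t)-\Gamma(c(t))\|_2\le\varepsilon\qquad(t\ge0),$$
*where $c(t)\uparrow\infty$. Every proximal sequence from $\Gamma(c_1)$ with $\lambda_n\in(0,1]$ and $\sum\lambda_n=\infty$ satisfies the analogous estimate.*

*If $\varepsilon<\|\Gamma(0)\|_2$, the solution and these sequences tend to zero weakly in $L^2$, but they converge in no $L^s$ norm, $1\le s\le\infty$.*

*Proof.* For $s\in[k,k+1)$, $k\in\mathbb Z$, let $\eta(s)$ and $\delta(s)$ be the parameters given by Lemma 5.2 for the tolerance $m(k+5)$. Choose a smooth function $\kappa(x')$ that vanishes for $|x'|\le1$, is positive elsewhere, and equals $1/2$ for $|x'|\ge3$. Define
$$\varphi(x,\xi)=\kappa(x')|\xi|^2+\frac1{d-1}\int\varphi_{\eta(s),\delta(s)}(x-se_1,\xi)\,w(s)\,ds .$$

We check admissibility. Locally in $x$, only finitely many parameter values occur, so $\varphi$ is smooth for $\xi\ne0$. Its Hessian is uniformly bounded because $\nabla Q$ is Lipschitz and $|n_\eta|\le3$ on the support of $\chi$.

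For $\delta>0$, consider
$$F(\xi)=\sqrt{(n_\eta\cdot\xi)^2+\delta|\xi|^2}-n_\eta\cdot\xi .$$
At $\xi\ne0$, its Hessian is positive semidefinite with kernel $\mathbb R\xi$, and $\nabla F\cdot\xi=F>0$. Hence $F^2$ has a positive definite Hessian. So the integral term of $\varphi$ has a positive definite Hessian when $|x'|<2$, and the first term has one when $|x'|>1$.

Next, the field $\nabla_\xi\varphi(x,\nabla\Gamma(c))$ is Lipschitz and compactly supported. Convexity and integration by parts give
$$q(c):=-\operatorname{div}\nabla_\xi\varphi(x,\nabla\Gamma(c))\in\partial E(\Gamma(c)).$$
The term containing $\kappa$ contributes nothing, since $\kappa=0$ on the support of $\Gamma(c)$.

In the variable $y=x-se_1$, we have $\Gamma(c)=g_{s-c}$ and $\Gamma'(c)=-\partial_1g_{s-c}$. If $|s-c|\le4$, then $m(\lfloor s\rfloor+5)\le m(c)$. Integrating the estimate of Lemma 5.2 against $w$ therefore gives
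$$\|q(c)+v(c)\Gamma'(c)\|_2\le\frac{K+1}{d-1}\,m(c).$$
This is (3.4), and Lemma 3.3 proves the first two assertions.

Weak convergence follows from Lemma 2.2. The $L^2$ norms stay at least $\|\Gamma(0)\|_2-\varepsilon$. By complete accretivity, the $L^1$ and $L^\infty$ norms stay bounded. Convergence in any $L^s$ would thus imply convergence in $L^2$, which is impossible. □

The restriction $d\ge2$ is necessary. The proof uses a crossing argument of Sturm type (compare [17]), applied to the primitive of the solution.

**Theorem 5.4.** *Let $d=1$ and let $\varphi$ be admissible. Then every $L^2$ trajectory of (5.1) tends to zero strongly in $L^2$. So does every proximal sequence with $\lambda_n>0$ and $\sum\lambda_n=\infty$.*

*Proof.* Let $0\le f\in L^1\cap L^\infty$ and $u=J_\lambda^{\partial E}f$. Then $u\ll f$, so $u$ is nonnegative and integrable, with $u\le\|f\|_\infty$. It is also continuous.

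Put $\sigma=\partial_\xi\varphi(x,u')$. The Hessian bound and $E(u)<\infty$ give $\sigma\in L^2$, and the Euler equation is $u-f=\lambda\sigma'$. Thus $\sigma\in H^1(\mathbb R)$. If $U$ and $F$ are the primitives of $u$ and $f$ that vanish at $-\infty$, then
$$U-F=\lambda\sigma .$$

Let $\ell$ be affine with positive slope. Say that $U$ *crosses $\ell$ upward* if $U(a)<\ell(a)$ and $U(b)>\ell(b)$ for some $a<b$. We claim that $F$ then crosses $\ell$ upward as well.

Replace $a$ by a minimizer of $U-\ell$ on $(-\infty,b]$, and then $b$ by a maximizer on $[a,\infty)$. These points exist because $U$ is bounded, and they are interior extrema. If $\sigma(a)<0$, then $u'<0$ almost everywhere near $a$. This makes $U$ strictly concave there, which is impossible at a local minimum of $U-\ell$. Hence $F(a)\le U(a)<\ell(a)$. In the same way, $F(b)\ge U(b)>\ell(b)$. The claim is proved.

Now start a proximal sequence $(u_n)$ at a bounded $f\ge0$ supported in $[-R,R]$, with integral $M_0$. Its primitives $U_n$ take values in $[0,M_0]$. Suppose that $u_n(x)>h>0$ for some $n\ge2$. Then $U_n$ crosses upward the line $\ell$ of slope $h$ through $(x,U_n(x))$. By induction, $F$ crosses $\ell$ upward at some pair $a<b$.

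The interval $\ell^{-1}([0,M_0])$ has length $M_0/h$ and contains $x$, $a$ and $b$. Since $F(b)>F(a)$, it meets $[-R,R]$. Therefore $|x|\le R+M_0/h$. We obtain
$$0\le u_n(x)\le\omega(x):=\min\Big\{\|f\|_\infty,\ \frac{M_0}{(|x|-R)_+}\Big\}.$$
The function $\omega$ belongs to $L^2$. By Lemma 2.1, the same bound holds for the trajectory from $f$. Lemma 2.2 now gives $\|u_n\|_2^2\le\langle u_n,\omega\rangle\to0$, and likewise for the trajectory.

For nonpositive data, apply this result to $\varphi(x,-\xi)$. Order preservation then covers all bounded data with compact support. Density and nonexpansiveness cover all of $L^2$. □

## 6. Conclusion

For completely accretive operators and complete contractions on $L^p(\mu)$, $1<p<\infty$, the unanchored parallel and proximal methods converge strongly for all solvable problems exactly when $\mu$ is coarse. In particular, the convex graph energies of Section 5.1 need no anchor. For Finsler heat equations with admissible integrands, strong convergence always holds on the line and can fail in every higher dimension. Our criterion concerns these classes of operators. It does not classify the Banach spaces in which unanchored iterations converge for all nonexpansive mappings.
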